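# A short convergence proof for additive methods for variational and quasi-variational inequalities of the second kind

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Badea's convergence theorems for additive subspace correction methods in a reflexive Banach space. As in the original, the energy is coercive, its differentiable part is uniformly convex with Hölder continuous derivative on bounded sets, and there is a stable decomposition compatible with the convex set and the non-differentiable term. The proof rests on one inequality, derived in five lines, in which we substitute first the current iterate and then the solution. This gives the linear and the sublinear error estimates, with constants at least as good as the original ones. For quasi-variational inequalities, where the derivative is strongly monotone and Lipschitz on bounded sets, the same inequality gives linear convergence under a weaker smallness condition than the original one.

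**Keywords:** additive Schwarz methods, subspace correction, variational inequalities, quasi-variational inequalities

**AMS subject classification:** 65N55, 65K15, 65J15

## 1 Introduction

Convergence rates of Schwarz methods for nonlinear problems have been obtained, among others, by Carstensen [5] for separable non-smooth terms, by Badea and Wang [4] for variational inequalities, and by Tai and Xu [12] for unconstrained convex minimization. For inequalities of the second kind, the multiplicative methods are analyzed in [3]. The additive methods are analyzed by Badea in [1], building on [2]. The main result of [1] is its Theorem 3.1, on variational inequalities, and its Theorem 4.1 is the counterpart for quasi-variational inequalities. Their proofs expand the differentiable functional at an auxiliary point, the iterate plus the undamped sum of the corrections. This couples all the corrections, which must then be separated by Hölder and Young inequalities. In the quasi-variational case three free parameters have to be optimized.

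The simplest later approach we know is that of Park [9], streamlined by Lee and Park [7] and by Jiang, Park and Xu [6]. It first characterizes an iteration by an infimum over all decompositions (the generalized additive Schwarz lemma). It then bounds this infimum along the segment from the iterate to the solution and minimizes over the segment. In the sublinear case this produces two regimes, according to the size of the error, and a recurrence lemma concludes. That theory also covers inexact solvers and weaker convexity, which we do not consider, and it improves the sublinear exponent of [1]. It does not treat quasi-variational inequalities.

The proof below needs no auxiliary point, Schwarz lemma, minimization over a segment or distinction of regimes. We bound the decrease of the energy from below by an expression containing an arbitrary element $v$ of the convex set. Choosing the iterate for $v$ controls the corrections, and choosing the solution controls the error. The differentiable functional is evaluated only at the solution and at points computed by the algorithm. We therefore obtain Theorem 3.1 of [1] as stated, on the same ball and for every initial guess. For quasi-variational inequalities, only one line of the derivation changes.

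The individual tools are known. Convexity for the damped update, testing the local problems with a stable decomposition, and the final scalar recurrence all appear in [1, 2, 12]. Expansion at the current iterate is used in [6, 9], and a free comparison element appears in the recent analysis [11] of multiplicative methods with quadratic smooth part. Our contribution is to combine these tools in inequality (3.10) and to deduce both theorems from it.

Section 2 collects the hypotheses. The main theorem is proved in Section 3, where a remark also recovers the sharper rates of [6, 9, 10]. Section 4 treats quasi-variational inequalities. No result of [1] is used in these proofs. Section 5 recalls the application to finite elements.

## 2 General framework

Throughout, $V_1,\dots,V_m$ are closed subspaces of a reflexive Banach space $V$, and $K\subset V$ is closed and convex. To exclude a trivial case, $K$ has more than one element.

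**Assumption 2.1.** *There is $C_0>0$ such that, for all $w,v\in K$, one can find $v_i\in V_i$, $i=1,\dots,m$, with*

$$
w+v_i\in K,\qquad \sum_{i=1}^m v_i=v-w,\qquad \sum_{i=1}^m\|v_i\|\le C_0\|v-w\|. \tag{2.1}
$$

The triangle inequality gives $C_0\ge1$.

The functional $F:V\to\mathbf R$ is Gâteaux differentiable, and $p,q>1$ are fixed. We suppose that for every $M>0$ there are $\alpha_M,\beta_M>0$ such that, whenever $\|x\|,\|y\|\le M$,

$$
\langle F'(y)-F'(x),y-x\rangle\ge\alpha_M\|y-x\|^p, \tag{2.2}
$$

$$
\|F'(y)-F'(x)\|_{V'}\le\beta_M\|y-x\|^{q-1}. \tag{2.3}
$$

If $p=q=2$, then $\alpha_M\le\beta_M$. Integrating (2.2) along the segment from $x$ to $y$ gives

$$
F(y)-F(x)\ge\langle F'(x),y-x\rangle+\frac{\alpha_M}{p}\|y-x\|^p,\qquad \|x\|,\|y\|\le M. \tag{2.4}
$$

In particular, $F$ is strictly convex.

## 3 Subspace correction algorithm for variational inequalities of the second kind

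Let $\varphi:K\to\mathbf R$ be convex and lower semicontinuous, and put $E=F+\varphi$. If $K$ is unbounded, we assume that $E(v)\to\infty$ as $\|v\|\to\infty$ in $K$. We also assume that the $v_i$ in (2.1) can be chosen so that

$$
\sum_{i=1}^m\varphi(w+v_i)\le(m-1)\varphi(w)+\varphi(v). \tag{3.1}
$$

The hypotheses of [1] imply these. The problem is to find $u\in K$ such that

$$
\langle F'(u),v-u\rangle+\varphi(v)-\varphi(u)\ge0\quad\text{for all } v\in K. \tag{3.2}
$$

By (2.4), its solution satisfies

$$
\frac{\alpha_M}{p}\|v-u\|^p\le E(v)-E(u)\quad\text{for } v\in K,\ \|u\|,\|v\|\le M. \tag{3.3}
$$

**Algorithm 3.1.** *Fix $0<r\le1$ and $u^0\in K$. Given $u^n\in K$, find for each $i$ the element $w_i^{n+1}\in V_i$ such that $u^n+w_i^{n+1}\in K$ and*

$$
\langle F'(u^n+w_i^{n+1}),v_i-w_i^{n+1}\rangle+\varphi(u^n+v_i)-\varphi(u^n+w_i^{n+1})\ge0 \tag{3.4}
$$

*for all $v_i\in V_i$ with $u^n+v_i\in K$. Then set $u^{n+1}=u^n+\frac rm\sum_{i=1}^m w_i^{n+1}$.*

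Problems (3.2) and (3.4) are uniquely solvable, since each amounts to minimizing the strictly convex, lower semicontinuous and coercive functional $E$ over a nonempty closed convex set. We write

$$
e_n=E(u^n)-E(u),\qquad M_0=\sup_{n,i}\max\{\|u\|,\|u^n\|,\|u^n+w_i^{n+1}\|\}.
$$

For a given $M>0$, we put $a=\alpha_M/p$, $\theta=\frac{q-1}{p-1}$, $s=\frac{p-q}{q-1}$ and

$$
B=\Big(\frac{\beta_M^pC_0^p}{a^q}\Big)^{\frac1{p-1}},\qquad
C_1=\frac{m-r}{r}\,e_0^{1-\theta}+\Big(\frac mr\Big)^{\theta}B,\qquad
C_2=\frac{s}{(1+s)e_0^s+C_1^{1+s}}, \tag{3.5}
$$

with the convention $e_0^0=1$.

**Theorem 3.1.** *Suppose that Assumption 2.1, (2.2), (2.3) and the above hypotheses on $\varphi$ hold. Let $u$ solve (3.2), and let $u^n$ be given by Algorithm 3.1. Then $M_0<\infty$, and the following estimates hold for every positive $M\ge M_0$ and every $n\ge0$.*

*(i) If $p=q=2$, then*

$$
\frac{\alpha_M}{2}\|u^n-u\|^2\le e_n\le\Big(\frac{C_1}{C_1+1}\Big)^n e_0. \tag{3.6}
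$$

*(ii) If $p>q$, then*

$$
\frac{\alpha_M}{p}\|u^n-u\|^p\le e_n\le\frac{e_0}{\big(1+nC_2e_0^{s}\big)^{1/s}}. \tag{3.7}
$$

*Proof.* Fix $n$ and write

$$
w_i=w_i^{n+1},\qquad z_i=u^n+w_i,\qquad \omega=\Big(\sum_i\|w_i\|^p\Big)^{1/p},\qquad D=\frac mr(e_n-e_{n+1}).
$$

Since $u^{n+1}=(1-r)u^n+\frac rm\sum_i z_i$, convexity gives $u^{n+1}\in K$ and

$$
D\ge\sum_i\,[E(u^n)-E(z_i)]. \tag{3.8}
$$

Each bracket is nonnegative, because $z_i$ minimizes $E$ on $K\cap(u^n+V_i)$. Hence $e_n$ is nonincreasing, and $u$, $u^n$ and $z_i$ lie in the bounded set $\{v\in K:E(v)\le E(u^0)\}$. Thus $M_0<\infty$, and (3.3) gives the left inequalities in (3.6) and (3.7).

Let $v\in K$, and decompose $v-u^n=\sum_i v_i$ as in (2.1) and (3.1). By (2.3),

$$
\sum_i\langle F'(z_i)-F'(u^n),v_i\rangle\le\beta_MC_0\,\omega^{q-1}\|v-u^n\|. \tag{3.9}
$$

Therefore

$$
\begin{aligned}
D&\ge\sum_i\,[F(u^n)-F(z_i)+\varphi(u^n)-\varphi(z_i)]\\
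&\ge a\omega^p+\sum_i\,[-\langle F'(z_i),w_i\rangle+\varphi(u^n)-\varphi(z_i)]\\
&\ge a\omega^p+\sum_i\,[-\langle F'(z_i),v_i\rangle+\varphi(u^n)-\varphi(u^n+v_i)]\\
&\ge a\omega^p-\langle F'(u^n),v-u^n\rangle+\varphi(u^n)-\varphi(v)-\beta_MC_0\,\omega^{q-1}\|v-u^n\|\\
&\ge a\omega^p+E(u^n)-E(v)+a\|v-u^n\|^p-\beta_MC_0\,\omega^{q-1}\|v-u^n\|,
\end{aligned} \tag{3.10}
$$

provided $\|v\|\le M$. The first three lines use (3.8), (2.4) and (3.4), respectively. The fourth uses (3.9) and (3.1), and the fifth uses (2.4).

Taking $v=u^n$ gives $a\omega^p\le D$. Taking $v=u$ then gives

$$
e_n\le D+gd-ad^p,\qquad\text{where } d=\|u-u^n\|,\quad g=\beta_MC_0(D/a)^{\frac{q-1}{p}}.
$$

The quantity $gd-ad^p$ is positive only if $d<(g/a)^{1/(p-1)}$, so it never exceeds $g(g/a)^{1/(p-1)}=BD^\theta$. Thus $e_n\le D+BD^\theta$. Subtracting $e_n-e_{n+1}$, which lies in $[0,e_0]$, we obtain

$$
e_{n+1}\le C_1(e_n-e_{n+1})^\theta. \tag{3.11}
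$$

If $p=q=2$, then $\theta=1$ and (3.6) follows.

If $p>q$, then $1/\theta=1+s$ with $s>0$. We may suppose that $x=e_{n+1}>0$, and then $y=e_n>x$ by (3.11). Bernoulli's inequality $(x/y)^{-s}\ge1+s(1-x/y)$ and (3.11) give

$$
\frac{s}{x^{-s}-y^{-s}}=sx^s+\frac{sx^s}{(x/y)^{-s}-1}\le(1+s)x^s+\frac{x^{1+s}}{y-x}\le(1+s)e_0^s+C_1^{1+s}.
$$

This says that $e_{n+1}^{-s}-e_n^{-s}\ge C_2$, and summation gives (3.7). □

**Remark 3.1.** Estimates (3.8)–(3.11) of [1] are (3.6) and (3.7) with $C_1$ replaced, also inside $C_2$, by

$$
\frac{m-r}{r}\,e_0^{1-\theta}+m^{q-1}\Big(\frac mr\Big)^\theta B+\beta_M(1+C_0)\Big(\frac{m^p}{ra}\Big)^{q/p}e_0^{(1-\theta)/p};
$$

see (3.26), (3.28) and (3.30) there. This number is at least $C_1$, and both bounds increase with $C_1$. Hence Theorem 3.1 contains Theorem 3.1 of [1], with its constants and the same $M$.

**Remark 3.2.** The same computation gives the sharper rates of [6, 9, 10] if we allow the constant $b=\beta_{3M}$ and add the classical cocoercivity argument (cf. [8, Theorem 2.1.5]). Define $R_i\ge0$ and $\rho\ge0$ by

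$$
R_i=F(u^n)-F(z_i)+\langle F'(z_i),w_i\rangle,\qquad b\rho^{q-1}=\max_i\|F'(z_i)-F'(u^n)\|_{V'}.
$$

By (2.3), $\rho\le2M$. For $\|x\|\le\rho$, convexity and integration of (2.3) give

$$
F(z_i)+\langle F'(z_i),x-w_i\rangle\le F(u^n+x)\le F(u^n)+\langle F'(u^n),x\rangle+\tfrac bq\rho^q.
$$

So $\langle F'(z_i)-F'(u^n),x\rangle\le R_i+\frac bq\rho^q$. Taking the supremum over $x$ and $i$ shows that $\sum_iR_i\ge(1-\frac1q)b\rho^q$.

In (3.10), the term $a\omega^p$ served only as a lower bound for $\sum_iR_i$. Hence (3.10) remains true with $(1-\frac1q)b\rho^q$ in place of $a\omega^p$ and $b\rho^{q-1}$ in place of $\beta_M\omega^{q-1}$.

For $p>q$, the same two substitutions give (3.11) with another constant and the exponent $\frac{p(q-1)}{q(p-1)}$. Consequently $e_n=O(n^{-p(q-1)/(p-q)})$. For $p=q=2$, put $\lambda=bC_0^2/\alpha_M\ge1$. The substitutions give $\frac b2\rho^2\le D$ and $e_n\le D+(\lambda-1)\frac b2\rho^2\le\lambda D$, that is, $e_{n+1}\le(1-\frac{r}{m\lambda})e_n$.

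## 4 Subspace correction algorithms for quasi-variational inequalities

In this section $p=q=2$ and $\varphi:K\times K\to\mathbf R$. For every $y\in K$, the functional $\varphi(y,\cdot)$ is assumed to satisfy the hypotheses of Section 3, including (3.1) and the coercivity of $F+\varphi(y,\cdot)$. We also assume that for every $M>0$ there is $c_M>0$ such that

$$
|\varphi(y_1,x_2)+\varphi(y_2,x_1)-\varphi(y_1,x_1)-\varphi(y_2,x_2)|\le c_M\|y_1-y_2\|\,\|x_1-x_2\| \tag{4.1}
$$

for all $x_1,x_2,y_1,y_2\in K$ of norm at most $M$. The problem is to find $u\in K$ such that

$$
\langle F'(u),v-u\rangle+\varphi(u,v)-\varphi(u,u)\ge0\quad\text{for all }v\in K. \tag{4.2}
$$

**Algorithm 4.1.** *Proceed as in Algorithm 3.1, with $\varphi(u^n+w_i^{n+1},\cdot)$ in place of $\varphi$ in (3.4).*

**Algorithm 4.2.** *Proceed as in Algorithm 3.1, with $\varphi(u^n,\cdot)$ in place of $\varphi$ in (3.4).*

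As in [1], the theorem concerns a given solution $u$ and given iterates, and the error is measured with $E=F+\varphi(u,\cdot)$. We define $e_n$ and $M_0$ as before, and put $\kappa_M=C_0\beta_M/\alpha_M$. Note that $\kappa_M\ge C_0\ge1$.

**Theorem 4.1.** *Suppose that Assumption 2.1, (2.2) and (2.3) with $p=q=2$, and the above hypotheses on $\varphi$ hold. Suppose also that*

$$
\frac{c_M}{\alpha_M}\le\frac1{9\sqrt m\,\kappa_M}\quad\text{for all }M>0. \tag{4.3}
$$

*Let $u$ solve (4.2), and let $u^n$ be given by Algorithm 4.1 or 4.2. Then $M_0<\infty$ and, for every $M>M_0$ and $n\ge0$,*

$$
\frac{\alpha_M}{2}\|u^n-u\|^2\le e_n\le\Big(1-\frac{r}{4m\kappa_M^2}\Big)^ne_0. \tag{4.4}
$$

*Proof.* Since $u$ solves (3.2) for the functional $\varphi(u,\cdot)$, inequality (3.3) holds. Fix $n$, and keep the notation $w_i,z_i,\omega,D,d$ of Section 3. Take any $M$ strictly larger than $\|u\|$, $\|u^n\|$ and all the $\|z_i\|$, and omit the index $M$.

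For both algorithms, and for all $v_i\in V_i$ with $u^n+v_i\in K$, we have

$$
\langle F'(z_i),v_i-w_i\rangle+\varphi(u,u^n+v_i)-\varphi(u,z_i)+c\,(d+\|w_i\|)\|v_i-w_i\|\ge0. \tag{4.5}
$$

Indeed, for $v_i$ near $w_i$ this follows from the local problem and (4.1), because $z_i$ and $u^n$ are both within distance $d+\|w_i\|$ of $u$. The left side is convex in $v_i$ and vanishes at $w_i$, so this local minimum is global.

Now repeat (3.10) for $\varphi(u,\cdot)$, using (4.5) in the third line. The lower bound decreases by at most

$$
c\sum_i(d+\|w_i\|)(\|v_i\|+\|w_i\|)\le cC_0(d+\omega)\|v-u^n\|+c\sqrt m\,d\omega+c\omega^2.
$$

We have $\beta C_0=\alpha\kappa$, while (4.3) gives $c\le cC_0\le\alpha/9$ and $c\sqrt m\le\alpha/(9\kappa)$. The choices $v=u^n$ and $v=u$ therefore give, respectively,

$$
D\ge\frac{7\alpha}{18}\omega^2-\frac{\alpha}{9\kappa}d\omega,\qquad
D\ge e_n+\frac{7\alpha}{18}(\omega^2+d^2)-\Big(\frac{10\alpha\kappa}{9}+\frac{\alpha}{9\kappa}\Big)d\omega.
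$$

Adding these with weights $1-\frac1{4\kappa^2}$ and $\frac1{4\kappa^2}$, we get

$$
\frac mr(e_n-e_{n+1})=D\ge\frac{e_n}{4\kappa^2}+\frac{7\alpha}{18}\Big(\omega-\frac d{2\kappa}\Big)^2\ge\frac{e_n}{4\kappa^2}. \tag{4.6}
$$

It remains to choose $M$ independently of $n$. By (4.6), $e_n\le e_0$ for all $n$. Moreover, (2.4), (4.5) with $v_i=0$, and (3.3) give

$$
E(z_i)-E(u^n)\le c\,(d+\|w_i\|)\|w_i\|-\frac\alpha2\|w_i\|^2\le\frac\alpha2d^2\le e_n.
$$

So, at every step, $u^n$ and the $z_i$ lie in the bounded set $\{v\in K:E(v)\le E(u)+2e_0\}$. Thus $M_0<\infty$, any $M>M_0$ can be used for all $n$, and (4.4) follows from (4.6) and (3.3). □

**Remark 4.1.** This contains Theorem 4.1 of [1]. The hypothesis there is $c_M/\alpha_M\le\chi_M$ for all $M$, where $\chi_M$ is the smallest positive root of

$$
\Big(\frac12-C_0\chi\Big)\frac{\alpha_M}{\beta_M}=(1+3C_0)\frac{m\chi}{\frac12-m\chi}+2(1+C_0)\Big(\frac{m\chi}{\frac12-m\chi}\Big)^2.
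$$

Comparing the two sides at the ends of the interval $(0,\frac1{2m})$ shows that $\chi_M$ lies in it. On this interval the left side is at most $\alpha_M/(2\beta_M)$, and the right side is at least $6C_0m\chi$. Hence $\chi_M\le1/(12m\kappa_M)$, and (4.3) holds.

The contraction factor in [1] is $\widetilde C/(\widetilde C+1)$. Keeping just one of the nonnegative terms in formula (4.24) of [1], with $\varepsilon=c_Mm/(\frac{\alpha_M}2-c_Mm)$ as prescribed there, we find

$$
\widetilde C\ge\frac mr\cdot\frac{m}{\frac{\alpha_M}2-c_Mm\big(1+\frac1{2\varepsilon}\big)}\cdot\frac{\beta_MC_0}{2\varepsilon}
=\frac mr\,\frac{\beta_MC_0}{c_M}\ge\frac{12m^2\kappa_M^2}{r}.
$$

The factor in (4.4) is therefore smaller.

## 5 Convergence rates for the one- and two-level methods

The finite element constructions of [1] apply without change. We quote them only to indicate the resulting rates.

Let $V$ consist of the continuous piecewise linear functions vanishing on $\partial\Omega$, on a regular simplicial mesh of size $h$ of $\Omega\subset\mathbf R^k$, with the $W^{1,\sigma}$ norm. Let $V_i$ correspond to subdomains $\Omega_i$ which are unions of elements and cover $\Omega$ with overlap $\delta$. Suppose that $K$ contains, together with $v$ and $w$, every function whose value at each node lies between those of $v$ and $w$. Suppose also that $\varphi(v)$, or $\varphi(y,v)$ for fixed $y$, is a sum with nonnegative weights of a continuous convex function of the nodal values of $v$.

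For the one-level method, Proposition 5.1 of [1] provides a decomposition satisfying (2.1) and (3.1) with

$$
C_0=Cm(1+1/\delta).
$$

For the two-level method, one adds the piecewise linear space on a regular mesh of $\Omega$ of size $H$. The fine mesh is assumed to refine it, and the connected components of the $\Omega_i$ to have diameter $O(H)$. Proposition 5.2 of [1] then provides such a decomposition with

$$
C_0=C(m+1)\Big(1+\frac H\delta\Big)\times
\begin{cases}
1,& k=\sigma=1\text{ or }k<\sigma,\\
\big(1+\ln\frac Hh\big)^{\frac{k-1}{k}},&1<k=\sigma,\\
\big(\frac Hh\big)^{\frac{k-\sigma}{\sigma}},&1\le\sigma<k.
\end{cases}
$$

In both cases $C$ is independent of the mesh and decomposition parameters.

Under their remaining hypotheses, Theorems 3.1 and 4.1 hold with these values of $C_0$, and with $m+1$ subspaces in the two-level case. In particular, if $p=q=2$ and $m$, $r$ and $\beta_M/\alpha_M$ are fixed, the two-level contraction bounds depend on the discretization only through $H/\delta$ and $H/h$.
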